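# The Dimensionality of Ancestral Graph Models with Arbitrary Separating Sets

Claude

*Autonomous unpublished manuscript*

We begin with some terminology. Ancestors, colliders, inducing paths, d-separation and mixed ancestral graphs (MAGs) are defined as in Spirtes, Richardson and Meek (1997). Paths do not repeat vertices. The variables $X_1,\dots,X_k$ are jointly normal with mean zero, and every covariance matrix $\Sigma=(\sigma_{ij})$ is positive definite. A pair $X_i,X_j$ is **separated** in $\Sigma$ if $\mathrm{cov}(X_i,X_j\mid S)=0$ for some set $S$ of other variables.

A **separator system** $\mathcal S$ for a MAG $G$ assigns to each non-adjacent pair $X_i,X_j$ one set $S_{ij}$ that d-separates them in $G$. Let $M(\mathcal S)$ be the set of covariance matrices satisfying all the equations $\mathrm{cov}(X_i,X_j\mid S_{ij})=0$. It is semialgebraic, so it has a well-defined dimension. It contains the set $M(G)$ of covariance matrices of linear parameterizations of $G$.

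Spirtes, Richardson and Meek proved that if $G$ has $m$ non-adjacent pairs, then
$$\dim M(G)=k(k+1)/2-m.$$
They identify $M(G)$ by means of one vanishing partial covariance for each such pair, taking $S_{ij}$ to be the set of all other ancestors of $X_i$ or $X_j$. A search procedure, on the other hand, removes an edge as soon as it finds any separating set. We ask how much of the formula depends on the choice of sets. *If each missing edge is given an arbitrary valid separator, how large can the dimension of the resulting model be?*

Figure 1 shows that the choice matters. The graph is a complete DAG on $X_1,X_2,X_3$ together with an isolated vertex $X_4$. The matrix satisfies one valid constraint for each missing edge, but $X_4$ is correlated with $X_1$.

$$
\Sigma=\begin{pmatrix}3&-3&-1&1\\-3&5&2&-1\\-1&2&1&0\\1&-1&0&2\end{pmatrix}
\qquad
\begin{aligned}&\mathrm{cov}(X_1,X_4\mid X_2,X_3)=0\\&\mathrm{cov}(X_2,X_4\mid X_1)=0\\&\mathrm{cov}(X_3,X_4)=0\end{aligned}
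$$

**Figure 1**

Examples of this size fall under the classifications of four-variable models in Lněnička and Matúš (2007) and Drton and Xiao (2010). For more variables, several choices are known to behave well. Pearl and Meshkat (1999) and Kang and Tian (2009) give small sets of constraints that define a graphical model. Bedford and Cooke (2002) show that the partial correlations of a regular vine are coordinates on the correlation matrices. The closest dimension result is Theorem B of Boege, Kahle, Kretschmer and Röttger (2023). It states that $k(k+1)/2-m$ remains an upper bound when $m$ pairs are constrained and each conditioning set is either empty or contains all the other variables.

For general separators, the constraints can fail to remove even a constant fraction of the dimensions. We will prove the following.

- Any $n$ normal variables can be extended by $6\sqrt n+O(n^{1/4})$ further variables so that **every pair** of variables, old or new, is separated (Theorem 2).
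- If the moral graph of $G$ has $o(k^2)$ edges, then some separator system has a model of dimension $(1-o(1))k^2/2$, although $\dim M(G)=o(k^2)$. If the moral graph has bounded degree, the codimension can be made $O(k^{3/2})$ (Theorem 4).
- Constraints on $m$ distinct pairs always have Jacobian rank at least $r(m)$, the least non-negative integer $r$ with $r(r+1)/2\ge m$. This rank is attained for every $m$ (Theorem 1).
- The orders $\sqrt n$ and $k^{3/2}$ are best possible among families in which each constraint is witnessed by a regression with fixed coefficients (Theorem 3).

We do not determine the optimal orders without that last restriction. For the graph with no edges, for example, we place the least codimension between $k-1$ and $O(k^{3/2})$.

We identify a vector $w$ with the random variable $\sum_l w_lX_l$, whose covariance with $X_l$ is $(\Sigma w)_l$. A non-zero $w$ is a **residual for** $X_i$ if
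$$w_l\,(\Sigma w)_l=0\quad\text{for every } l\ne i.$$
That is, each other variable is either absent from $w$ or uncorrelated with it. The residual **misses** $X_j$ if $X_j$ is both absent from it and uncorrelated with it. A **witness** for a pair is a residual for one member that misses the other. In Figure 1, the three constraints have witnesses $X_1+X_2-X_3$, $X_1+X_2$ and $X_3$. These are linearly dependent, so they place only two conditions on $X_4$.

**Lemma 1:** Let $w$ be a residual for $X_i$. Then $w_i(\Sigma w)_i>0$. If $w$ misses $X_j$, then $\mathrm{cov}(X_i,X_j\mid S)=0$ for every $S$ such that
$$\{X_l: l\ne i,\ w_l\ne0\}\subseteq S\subseteq\{X_l:l\neq j,\ (\Sigma w)_l=0\}.$$
In particular, a pair that has a witness is separated.

Proof. We have $w_i(\Sigma w)_i=w^T\Sigma w>0$. The variable $w/w_i$ differs from $X_i$ by a linear combination of $S$, and it is uncorrelated with $S$. It is therefore the error in the regression of $X_i$ on $S$. Its covariance with $X_j$, which is zero, is $\mathrm{cov}(X_i,X_j\mid S)$. ∴

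The next lemma is the polynomial counting argument used for two-distance sets by Larman, Rogers and Seidel (1977).

**Lemma 2:** Suppose that $v_1,\dots,v_m$ are vectors and $Q_1,\dots,Q_m$ are quadratic forms, with $Q_a(v_b)\neq0$ if and only if $a=b$. Then the vectors span a space of dimension at least $r(m)$. Moreover, $r(m)\ge\sqrt m$.

Proof. The restrictions of the $Q_a$ to the span are linearly independent. The quadratic forms on a space of dimension $r$ form a space of dimension $r(r+1)/2\le r^2$. ∴

**Theorem 1:** Take $m\ge1$ distinct pairs $\{X_i,X_j\}$, each with an arbitrary set $S_{ij}$ of other variables. Let $f(\Sigma)$ be the vector of the $m$ partial covariances $\mathrm{cov}(X_i,X_j\mid S_{ij})$.

1. The Jacobian of $f$ has rank at least $r(m)$ at every covariance matrix. Hence the zero set of $f$ has dimension at most $k(k+1)/2-r(m)$.
2. For every $m$ there is such an $f$, on a suitable number of variables, whose Jacobian has rank exactly $r(m)$ at one of its zeros. If $m=r(r+1)/2$, the sets can be taken to be a separator system for a MAG $G$, with the zero in $M(G)$.

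Proof. Fix a pair. Let $u$ and $v$ be the coefficient vectors of the errors in the regressions of $X_i$ and $X_j$ on $S_{ij}$, so that the partial covariance is $u^T\Sigma v$. As $\Sigma$ varies, $u$ and $v$ change only in the coordinates in $S_{ij}$, where $\Sigma u$ and $\Sigma v$ vanish. The derivative in a symmetric direction $\Delta$ is therefore $u^T\Delta v$. So the rank of the Jacobian is the dimension of the span of the matrices
$$N^{ij}=uv^T+vu^T.$$

For $a\neq b$, define a quadratic form on symmetric matrices by
$$Q_{ab}(N)=N_{ab}\,(\Sigma N\Sigma)_{ab}.$$
At $N^{ij}$ the first factor vanishes unless $X_a$ and $X_b$ both lie in $S_{ij}\cup\{X_i,X_j\}$. The second vanishes if either lies in $S_{ij}$. Hence $Q_{ab}(N^{ij})=0$ unless $\{a,b\}=\{i,j\}$, while
$$Q_{ij}(N^{ij})=\mathrm{var}(X_i\mid S_{ij})\,\mathrm{var}(X_j\mid S_{ij})+\mathrm{cov}(X_i,X_j\mid S_{ij})^2>0.$$
Lemma 2 gives the bound on the rank. By the implicit function theorem, the zero set lies locally in a manifold of codimension $r(m)$. This proves 1).

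For 2) we use a homogeneous form of the natural lattice of Chung and Yao (1977). Let $r=r(m)$, and take one variable $X_{ab}$ for each $0\le a<b\le r$. On the space of vectors $(z_0,\dots,z_r)$ with sum zero, define linear maps $A$ and $B$ by
$$(Az)_{ab}=z_a,\qquad (Bz)_{ab}=-(b-a)z_b.$$
Since $b-a$ counts the integers $t$ with $a\le t<b$,
$$(Az)^T(Bz')=-\sum_{t=0}^{r-1}\Big(\sum_{a\le t}z_a\Big)\Big(\sum_{b>t}z'_b\Big)=\sum_{t=0}^{r-1}\Big(\sum_{a\le t}z_a\Big)\Big(\sum_{b\le t}z'_b\Big).$$
So, in any basis of that space, $A^TB$ is symmetric and positive definite. Put
$$\Gamma=B(A^TB)^{-1}B^T+\Pi,$$
where $\Pi$ is the orthogonal projection onto the orthogonal complement of the range of $A$. Both terms are positive semidefinite. A vector annihilated by both has the form $Az$ with $B^TAz=0$, and so is zero. Hence $\Gamma$ is positive definite, and $\Gamma A=B$.

Let $z=e_a-e_b$ and $w=Az$. Then $w_{cd}(\Gamma w)_{cd}=-(d-c)z_cz_d$, which is non-zero exactly when $(c,d)=(a,b)$. So $w$ is a residual for $X_{ab}$. Add an independent variable $X_*$, and assign to the pair $X_{ab},X_*$ the set of other variables that occur in $w$. This is a separator system for a complete DAG together with an isolated vertex.

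For each of these pairs $u$ is in the range of $A$ and $v=e_*$. So the Jacobian has rank at most $r$. If we keep any $m$ of the pairs, the rank is exactly $r$ by 1). ∴

We next construct covariance matrices in which all pairs have witnesses in one small subspace. The variables are arranged in four layers, each a Latin square, and each layer holds the auxiliary variables needed by the preceding one. Closing the layers into a cycle allows the auxiliary variables to be separated as well.

The index $t$ is taken modulo 4, and the index $g$ modulo 3. Let $q_0,\dots,q_3$ be positive even integers with $3q_t\le q_{t+1}^2$. The **layers** $L_0,\dots,L_3$ are disjoint copies of the sets
$$\{x=(x_1,x_2,x_3)\in(\mathbb Z/q_t)^3: x_1+x_2+x_3=0\}.$$
Each **cell** $x$ of a layer carries a variable $V_x$. For each $t$, choose $3q_t$ distinct variables in layer $L_{t+1}$ and give them the second names $W^{t,g}_b$, for $g\in\mathbb Z/3$ and $b\in\mathbb Z/q_t$. The remaining cell variables are **free**. Finally, introduce new variables $Y^{t,g}_a$ for $a\in\mathbb Z/q_t$.

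Give the free variables an arbitrary covariance matrix, and give each $W$ and each $Y$ variance 1. The only other non-zero covariances among the $V$'s and $Y$'s are these:

- $\mathrm{cov}(Y^{t,g}_a,W^{t,g}_b)=\delta$ for all $a$ and $b$.
- $\mathrm{cov}(W^{t,g}_b,V_x)=-\delta(-1)^{x_g}$ for $x\in L_t$ with $x_{g+1}=b$.

The signs are well defined because $q_t$ is even. No covariance is assigned twice, since the second rule always joins a $W$ in $L_{t+1}$ to a variable in $L_t$. The matrix is positive definite at $\delta=0$, and hence for some $\delta>0$, which we fix. We will often use two consequences of the rules. A $W$ is correlated with another cell variable only if their layers are consecutive. And $Y^{t,g}_a$ is correlated with no other $V$ or $Y$ except the $W^{t,g}_b$.

Put $s=(1-\delta^2)/\delta^2$ and
$$Z^{t,g}_a=Y^{t,g}_a-s(-1)^a\sum_{z\in L_t,\ z_g=a}V_z.\tag{1}$$
We call the cells in this sum the **line** of $Z^{t,g}_a$. The **observed** variables are the $V$'s and the $Z$'s. They are an invertible linear function of the $V$'s and $Y$'s, so their covariance matrix is positive definite. Residuals and witnesses now refer to the observed variables. Each $Y$ is the linear combination of them given by (1).

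**Lemma 3:** $Y^{t,g}_a$ is a residual for $Z^{t,g}_a$. For $x\in L_t$ and each $g$,
$$R^g_x=Y^{t,g}_{x_g}-\delta W^{t,g}_{x_{g+1}}$$
is a residual for $V_x$. For $y\in L_t$,
$$\mathrm{cov}(R^g_x,V_y)=\begin{cases}\delta^2(-1)^{y_g}&\text{if }y_{g+1}=x_{g+1},\\0&\text{otherwise.}\end{cases}\tag{2}$$

Proof. Apart from $Z^{t,g}_a$, the observed variables that occur in $Y^{t,g}_a$ are in $L_t$, and $Y^{t,g}_a$ is uncorrelated with that layer. This proves the first statement. Together with the second covariance rule, it also proves (2).

Write $a=x_g$ and $b=x_{g+1}$. The variables that occur in $R^g_x$ are $W^{t,g}_b$, $Z^{t,g}_a$, and those on the line of $Z^{t,g}_a$. The covariance of $R^g_x$ with $W^{t,g}_b$ is $\delta-\delta=0$. Two coordinates determine a cell, so by (2) the only variable on the line that is correlated with $R^g_x$ is $V_x$. Hence
$$\mathrm{cov}(R^g_x,Z^{t,g}_a)=(1-\delta^2)-s(-1)^a\delta^2(-1)^a=0.\quad ∴$$

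Call a subspace $U$ **witnessing** if it contains a residual for every variable and a witness for every pair.

**Lemma 4:** The span of the $Y$'s and $W$'s is witnessing.

Proof. By Lemma 3 it contains a residual for each observed variable. There are five kinds of pair.

*Case 1: $V_x$ and $V_y$ with $x,y\in L_t$.* Distinct cells agree in at most one coordinate. So for some $g$ we have $x_g\ne y_g$ and $x_{g+1}\ne y_{g+1}$. By the first inequality $V_y$ is absent from $R^g_x$. By the second and (2), it is uncorrelated with $R^g_x$.

*Case 2: $V_x$ and $V_y$ with $x\in L_t$ and $y\in L_{t+1}$.* Choose $g$ so that $V_y$ is not one of the $W^{t,g}_b$. Then $V_y$ is uncorrelated with each $Y^{t,g}_a$. It is also uncorrelated with each $W^{t,g}_b$, since they lie in the same layer. So $R^g_x$ misses $V_y$.

*Case 3: $V_x$ and $V_y$ with $x\in L_t$ and $y\in L_{t+2}$.* If $V_y$ is a $W$, it is a residual for itself that misses $V_x$, because the two layers are not consecutive. If $V_y$ is free, the only $Y$'s or $W$'s correlated with it have the form $W^{t+2,g}_b$. Then every $R^g_x$ misses $V_y$.

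*Case 4: $Z^{t,g}_a$ and $V_y$.* The residual $Y^{t,g}_a$ misses $V_y$ unless $y$ is on the line of $Z^{t,g}_a$ or $V_y$ is some $W^{t,g}_b$.

Suppose that $y$ is on the line, so that $y\in L_t$ and $y_g=a$. The residual $R^{g-1}_y$ does not contain $Z^{t,g}_a$ and is uncorrelated with $Y^{t,g}_a$. By (1) and (2),
$$\mathrm{cov}(R^{g-1}_y,Z^{t,g}_a)=-s(-1)^a\delta^2\sum_{z\in L_t,\ z_g=a}(-1)^{z_{g-1}}=0,$$
because $z_{g-1}$ takes each value in $\mathbb Z/q_t$ once. So $R^{g-1}_y$ is a witness.

Suppose instead that $V_y=W^{t,g}_b$, so that $y\in L_{t+1}$. The residual $R^g_y$ does not contain $Z^{t,g}_a$. It is a combination of a $Y^{t+1,g}$ and a $W^{t+1,g}$, and the latter lies in $L_{t+2}$. Both are uncorrelated with $Y^{t,g}_a$ and with the layer $L_t$. By (1), $R^g_y$ misses $Z^{t,g}_a$.

*Case 5: distinct $Z^{t,g}_a$ and $Z^{t',g'}_{a'}$.* We cannot have both $t'=t+1$ and $t=t'+1$, so we may assume $t'\ne t+1$. Then $Y^{t,g}_a$ is uncorrelated with $Y^{t',g'}_{a'}$ and with the layer $L_{t'}$. So it misses $Z^{t',g'}_{a'}$. ∴

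For example, if every $q_t=4$, there are 112 observed variables and all pairs are separated, although 16 of the variables have an arbitrary covariance matrix.

**Theorem 2:** There is a function $a(n)=6\sqrt n+O(n^{1/4})$ with the following property. Every $n\times n$ covariance matrix $\Sigma_0$ is a principal submatrix of a covariance matrix of order $n+a(n)$ in which every pair is separated. The larger matrix has a witnessing subspace of dimension at most $a(n)$. The same witnesses can be used for all matrices in a neighborhood of $\Sigma_0$.

Proof. Suppose that $n$ is large. Choose positive even integers as follows:

- $q_0$ is the largest with $q_0^2\le n$.
- $q_1$ is the least with $q_1^2-3q_1\ge n-q_0^2+3q_0$.
- $q_2=q_3$ is the least that is at least 4 and has square at least $3q_1$.

Then $3q_t\le q_{t+1}^2$ for each $t$. Also $q_0=\sqrt n+O(1)$, $q_1=O(n^{1/4})$ and $q_2^2=O(n^{1/4})$. The number of free variables is $\sum_t(q_t^2-3q_t)$, which lies between $n$ and $n+O(n^{1/4})$.

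Give $n$ of the free variables the covariance matrix $\Sigma_0$. Let the other free variables have variance 1 and be uncorrelated with these and with each other. There are $6\sum_tq_t=6\sqrt n+O(n^{1/4})$ further observed variables, and this is also the dimension of the subspace in Lemma 4. By Lemma 1 every pair is separated.

The coefficients of the witnesses depend on $\Sigma_0$ only through $\delta$, and a $\delta$ that works for $\Sigma_0$ works nearby. For the finitely many small $n$, first enlarge $\Sigma_0$ by independent variables. ∴

A family of covariance matrices has a **fixed witness** for a pair if one vector is a witness for that pair in every member of the family.

**Theorem 3:** Let $k\ge2$, and let $F$ be a non-empty semialgebraic family of $k\times k$ covariance matrices with fixed witnesses for $m$ pairs. Then
$$\dim F\le \frac{k(k+1)}2-\frac{m}{2\sqrt{k-1}}.$$
If $F$ has fixed witnesses for all pairs, and the leading $n\times n$ submatrices of its members cover a non-empty open set, then $k-n\ge\sqrt{k-1}/4$.

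Proof. Choose one fixed witness for each pair, and assign the pair to the member that the witness misses. Suppose that $d_j$ pairs are assigned to $X_j$, and let $U_j$ be the span of their witnesses. These witnesses are residuals for $d_j$ different variables $X_i$. Fix any $\Sigma\in F$ and apply Lemmas 1 and 2 to the corresponding forms $w\mapsto w_i(\Sigma w)_i$. This gives
$$\dim U_j\ge\sqrt{d_j}\ge d_j/\sqrt{k-1}.$$

Choose a basis of $U_j$ whose members have their last non-zero coordinates in different positions. Each basis vector $w$ gives a linear equation $\sum_l w_l\sigma_{lj}=0$ that holds throughout $F$. There are at least $m/\sqrt{k-1}$ such equations in all.

Order the unknowns $\sigma_{lj}=\sigma_{jl}$ by $l+j$, breaking ties arbitrarily. The last unknown in the equation for $w\in U_j$ is $\sigma_{lj}$, where $l$ is the last position at which $w$ is non-zero. So $\sigma_{lj}$ is the last unknown in at most two equations, one from $U_j$ and one from $U_l$. Equations with different last unknowns are linearly independent. Hence at least half of the equations are independent, which proves the first statement.

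For the second, we have $m=k(k-1)/2$ and
$$\dim F\ge n(n+1)/2\ge k(k+1)/2-k(k-n).$$
Therefore $k(k-n)\ge k\sqrt{k-1}/4$. ∴

To carry Theorem 2 over to a MAG with edges, we must arrange that the conditioning sets d-separate. The **moral graph** $H$ of $G$ is the undirected graph in which two vertices are adjacent when $G$ has a path between them whose interior vertices are all colliders. A single edge counts as such a path. This is the augmented graph of Richardson and Spirtes (2002). The following lemma is standard, and its second part is essentially the D-SEP construction of Spirtes, Glymour and Scheines (1993).

**Lemma 5:** Let $G$ be a MAG with moral graph $H$.

1. If $X_i$ and $X_j$ are not adjacent in $H$, they are d-separated by every set of other vertices that contains the neighbors of $X_i$ in $H$.
2. If $X_i$ and $X_j$ are not adjacent in $G$, they are d-separated by some set of neighbors of $X_i$ in $H$.

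Proof. For 1), every path between $X_i$ and $X_j$ has an interior non-collider. The one nearest to $X_i$ is a neighbor of $X_i$ in $H$, and blocks the path.

For 2), let $A$ be the set of ancestors of $X_i$ or $X_j$. Let $S$ consist of the vertices other than $X_i$ that are joined to $X_i$ by a path within $A$ whose interior vertices are all colliders. A MAG has no inducing path between non-adjacent vertices, so $X_j\notin S$.

Suppose that a path d-connects $X_i$ and $X_j$ given $S$. Each of its vertices is an ancestor of an endpoint or of a collider, and each collider is an ancestor of $S$. So the path lies within $A$. Since $X_j\notin S$, it has an interior non-collider. The one nearest to $X_i$ is in $S$, which is a contradiction. ∴

Let $D(G)$ be the largest dimension of $M(\mathcal S)$ over all separator systems $\mathcal S$ for $G$.

**Theorem 4:** There is an absolute constant $c$ with the following property. Let $G$ be a MAG with $k$ vertices and $m$ non-adjacent pairs, whose moral graph has $h$ edges and chromatic number $\chi$. Then
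$$\frac{k(k+1)}2-c\sqrt{\chi}\,k^{3/2}-h\;\le\;D(G)\;\le\;\frac{k(k+1)}2-r(m).$$
The lower bound is achieved by a non-empty family that is defined by affine equations and has fixed witnesses for all $m$ pairs. In particular, as $k\to\infty$:

1. If $h=o(k^2)$, then $D(G)=(1-o(1))k^2/2$, while $\dim M(G)=o(k^2)$.
2. If the moral graph has bounded degree, then $D(G)=k(k+1)/2-O(k^{3/2})$. In this case, among semialgebraic families that lie in some $M(\mathcal S)$ and have fixed witnesses for all $m$ pairs, the least codimension has order exactly $k^{3/2}$.

Proof. The upper bound is Theorem 1.

First we show that for every $p$ there is a $p\times p$ covariance matrix with a witnessing subspace of dimension at most $c\sqrt p$. Choose $c_1$ with $a(n)\le c_1\sqrt n$ for all $n\ge1$, and let $n=\lfloor p-c_1\sqrt p\rfloor$. If $n\ge1$, take a matrix of order $n+a(n)\le p$ from Theorem 2. Bring its order up to $p$ with independent variables, and add these to the witnessing subspace. The subspace then has dimension at most $p-n\le c_1\sqrt p+1$. If $n<1$, then $p<c_1\sqrt p+1$, and we use the identity matrix and the whole space. So $c=c_1+1$ suffices.

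Now color the moral graph $H$ properly with $\chi$ colors. Put such a matrix on each color class $K$, with witnessing subspace $U_K$. Let $\Gamma$ be the resulting block diagonal matrix and $U$ the direct sum of the $U_K$. By the Cauchy–Schwarz inequality,
$$\dim U\le c\sum_K\sqrt{|K|}\le c\sqrt{\chi k}.$$
Let $F$ be the set of covariance matrices $\Sigma$ such that

- $\Sigma w=\Gamma w$ for every $w\in U$, and
- $\sigma_{ij}=0$ whenever $X_i$ and $X_j$ are adjacent in $H$.

These amount to at most $k\dim U+h$ affine equations. The positive definite matrix $\Gamma$ satisfies them, because adjacent vertices have different colors. Hence $\dim F$ is at least the stated lower bound. It remains to find a separator system with $F\subseteq M(\mathcal S)$.

Suppose that $X_i$ and $X_j$ are adjacent in $H$ but not in $G$. Take $S_{ij}$ from part 2) of Lemma 5. In every member of $F$, $X_i$ is uncorrelated with $X_j$ and with $S_{ij}$. So the partial covariance vanishes, and $X_i$ is itself a fixed witness.

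Suppose that $X_i$ and $X_j$ are not adjacent in $H$. If they have the same color $K$, then $U_K$ contains a witness $w$ for them in $\Gamma$. Name the pair so that $w$ is a residual for $X_i$. If their colors differ, let $K$ be the class of $X_i$, and let $w\in U_K$ be any residual for $X_i$. It misses $X_j$ because $\Gamma$ is block diagonal. In either case put
$$S_{ij}=\{X_l:l\ne j,\ (\Gamma w)_l=0\}.$$
This set omits $X_i$ by Lemma 1. It contains every variable outside $K$ except $X_j$, and so it contains every neighbor of $X_i$ in $H$. By Lemma 5 it d-separates the pair. For $\Sigma\in F$ we have $\Sigma w=\Gamma w$, so $w$ is a witness in $\Sigma$ as well. By Lemma 1, $\mathrm{cov}(X_i,X_j\mid S_{ij})=0$.

For 1), an optimal coloring has an edge between every two classes, so $\chi(\chi-1)/2\le h$ and $\chi=o(k)$. Also $\dim M(G)\le k+h$. For 2), $\chi$ is bounded, $h=O(k)$ and $m=k^2/2-O(k)$. The matching bound for fixed witnesses is Theorem 3. ∴

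In 1), sparsity of the moral graph cannot be replaced by sparsity of $G$. Take $n$ vertices $X_i$ and $b$ further vertices, called hubs. Join each hub $T$ to each $X_i$ by either $T\to X_i$ or $T\leftrightarrow X_i$, and add no other edges. This graph is ancestral. An inducing path with an interior vertex would have the form $X_i\leftrightarrow T\leftrightarrow X_j$, but then $T$ is an ancestor of neither endpoint. So the graph is a MAG.

Choose the edge types independently and uniformly at random. If $n^3(7/8)^b<1$, then with positive probability every triple of distinct indices $i,j,l$ has a hub with $X_i\leftrightarrow T\leftrightarrow X_j$ and $T\to X_l$. In such a graph a set that d-separates $X_i$ and $X_j$ contains only hubs. In any $M(\mathcal S)$, therefore, $\sigma_{ij}$ is determined by the rows of the hubs. Taking $b=O(\log n)$ gives MAGs with $O(k\log k)$ edges and $D(G)=O(k\log k)$.

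The excess dimension has a consequence for search. Uhler, Raskutti, Bühlmann and Yu (2013) estimated the volume of the parameters that produce at least one small partial correlation not entailed by the graph. At the other extreme, let $E_\lambda$ be the event that every pair has a partial correlation of absolute value at most $\lambda$, given some possibly empty set. This is the event that a search over all conditioning sets, with threshold $\lambda$, removes every edge.

**Corollary:** Fix a sufficiently large $k$, and let $R=(\rho_{ij})$ be uniformly distributed on the $k\times k$ correlation matrices. Let $O$ be the event that $\sum_{j\ne i}|\rho_{ij}|\le1/3$ for every $i$. Then $P(O\mid E_\lambda)\to0$ as $\lambda\to0$.

Proof. Suppose that $O$ and $E_\lambda$ both hold, and let $\mu=|\rho_{ij}|$ be the largest absolute correlation between distinct variables. For any set $S$ of other variables, the regression coefficients $\beta=R_{SS}^{-1}R_{Si}$ satisfy
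$$\|\beta\|_1\le\frac{1/3}{1-1/3}=\frac12.$$
Hence $|\mathrm{cov}(X_i,X_j\mid S)|=|\rho_{ij}-\beta^TR_{Sj}|\ge\mu/2$. The partial correlation is at least as large in absolute value, so $\mu\le2\lambda$. It follows that $P(O\cap E_\lambda)$ is at most a constant times $\lambda^{k(k-1)/2}$.

On the other hand, Theorem 4, applied to the graph with no edges, gives an affine family $F$ of codimension $d\le ck^{3/2}$ in which every pair is separated. Take a compact ball in $F$. Partial correlations are Lipschitz near it, so for some $\varepsilon>0$ and all small $\lambda$, every covariance matrix within $\varepsilon\lambda$ of the ball satisfies $E_\lambda$. These matrices have volume at least a constant times $\lambda^d$.

Change coordinates to variances and correlations. Near the ball the variances are bounded, and the Jacobian is bounded above and away from zero. So $P(E_\lambda)$ is also at least a constant times $\lambda^d$. For large $k$ we have $d<k(k-1)/2$, and the result follows. ∴
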